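# Hausdorff moment problem: Reconstruction without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cumulative distribution function (cdf) $F$ on $[0,T]$ is to be recovered from its first $\alpha$ moments, known exactly. A nonlinear reconstruction without tuning parameters is proposed. For every fixed $F$, its $L_1$-error is at most $\frac{\pi}{2\alpha}\int\sqrt{x(T-x)}\,dF_*+o(1/\alpha)$, where $F_*$ is the singular component of $F$ restricted to the points at which $F$ is not porous. No method can lower the constant $\pi/2$ for all $F$. The error is $o(1/\alpha)$ for every mixture of an absolutely continuous and a discrete distribution, which no linear method achieves. We characterize the Borel sets $E$ for which some method has error $o(1/\alpha)$ whenever the singular component is carried by $E$, and show that the proposed method succeeds for all of them. For densities with a bounded derivative, its uniform and $L_1$-errors are $O(\alpha^{-2})$.

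*Keywords:* Hausdorff moment problem; $L_1$-rate of approximation; Uniform rate of approximation; Christoffel function; Porous measure

## 1. Introduction

A distribution $F$ on $[0,T]$ is determined by its moments $\mu_j=\int t^j\,dF(t)$, $j\ge0$. When only $\mu_0,\dots,\mu_\alpha$ are available, two questions arise:

(a) How accurately can $F$ be recovered if no smoothness is assumed?

(b) Which features of $F$ prevent an error of smaller order than $1/\alpha$?

Mnatsakanov (2008, Theorem 2) studied the binomial mixture $F_\alpha(x)=\int \mathsf P\{\mathrm{Bin}(\alpha,t/T)\le\alpha x/T\}\,dF(t)$, which is linear in these moments. For a density $f$ with bounded derivative he proved

$$\|F_\alpha-F\|\le\frac{T}{\alpha+1}\Big\{\|f\|+\frac T2\|f'\|\Big\}+o\Big(\frac1\alpha\Big),\tag{1}$$

$$\|F_\alpha-F\|_{L_1}\le\frac{T}{\alpha+1}\Big\{1+\frac{T^2}{12}\|f'\|\Big\}+o\Big(\frac1\alpha\Big),\tag{2}$$

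where $\|\cdot\|$ is the supremum norm. The assumption was later relaxed (take $T=1$). Dolera and Favaro (2020) obtained the uniform rate $1/\alpha$ when $[x(1-x)]^\gamma f'$ is bounded for some $\gamma<1$. Mijoule et al. (2016) obtained the $L_1$-rate $1/\alpha$ for smooth $f$ with $\int x(1-x)|f'|<\infty$. They also showed that the $L_1$-error of $F_\alpha$ is never below $\alpha^{-1}\int x(1-x)\,dF$ and can be of order $\alpha^{-1/2}$. A faster rate therefore requires another construction.

Polynomial approximation of Lipschitz functions (Favard, 1937; Nikolskii, 1946) gives, by duality, the $L_1$-rate $1/\alpha$ for every $F$. This order is optimal when the worst $F$ may change with $\alpha$; see Kong and Valiant (2017). For a fixed absolutely continuous $F$, classical summation methods give $o(1/\alpha)$. Singular components have been treated under structural assumptions. Batenkov (2015) recovers a piecewise smooth function with finitely many separated jumps from Fourier data. Karapetyan et al. (2026) recover the support of a measure with finitely many atoms, separated from its absolutely continuous part, and no singular continuous part.

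The purpose of this article is to answer (a) and (b) in the $L_1$-norm. We truncate Favard's sum at the Chebyshev–Markov bounds and rearrange the result. For this reconstruction, (2) holds for *every* $F$ with the expression in braces replaced by a number that never exceeds $\pi/4$. That number vanishes when $F$ has no singular continuous component, and also when this component is of the type of the Cantor distribution. Under the assumption of (1), the factor $T/(\alpha+1)$ improves to $2T/(\alpha+1)^2$.

Several of the ideas used are borrowed. Porosity of measures is due to Eckmann et al. (2000). Blow-ups of a measure are standard in geometric measure theory (Mattila, 1995) and were applied to Christoffel–Darboux kernels by Eichinger et al. (2024). The link between long gaps and determinacy goes back to Beurling; see Mitkovski and Poltoratski (2015). Our lower bounds use variants of Riesz products.

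Section 2 contains the construction. In Section 3 we derive the rates (Theorem 1), show that the constant is optimal and that nonlinearity is necessary (Theorem 2), and answer (b) by a necessary and sufficient condition (Theorem 3). Section 4 gives two examples.

## 2. Some notations and auxiliary facts

We use the same letter for a cdf and its measure, and put $N=\alpha+1$. A *method* is any sequence of maps $\Phi_\alpha$ sending $(\mu_0,\dots,\mu_\alpha)$ to an element $\Phi_\alpha F$ of $L_1[0,T]$. Recall that $\|F-G\|_{L_1}$ is the supremum of $\int\psi\,d(F-G)$ over 1-Lipschitz $\psi$, and that this distance metrizes weak convergence.

**The construction.** Let $x(\theta)=T\sin^2(\theta/2)$. Let $m$ be the even probability measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$ whose image under $x(\cdot)$ is $F$. We also regard $m$ as a periodic measure on $\mathbb R$. Its cosine coefficients are

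$$c_k=\int_{\mathbb T}\cos k\theta\,dm=\sum_{j=0}^k\frac{k}{k+j}\binom{k+j}{2j}\Big(-\frac4T\Big)^j\mu_j,\qquad k\ge1 .$$

Define

$$U_\alpha(x(\theta))=\frac\theta\pi+\frac1N\sum_{k=1}^{\alpha}c_k\cot\frac{k\pi}{2N}\,\sin k\theta,\qquad0\le\theta\le\pi .$$

Let $F_\alpha^-(x)$ and $F_\alpha^+(x)$ be the Chebyshev–Markov bounds, that is, the infimum and supremum of $G(x)$ over all cdfs $G$ on $[0,T]$ with moments $\mu_0,\dots,\mu_\alpha$. Put

$$V_\alpha=\min\{F_\alpha^+,\max(F_\alpha^-,U_\alpha)\}.$$

The reconstruction $\hat F_\alpha$ is the right-continuous nondecreasing rearrangement of $V_\alpha$ on $[0,T)$, with $\hat F_\alpha(T)=1$. It is a cdf.

**Porosity.** For a measure $F$, let $D_F(p,\delta,\rho)$ be the set of $x$ such that
$$F(I)\ge\delta F([x-\rho,x+\rho])$$
for every open interval $I\subset(x-\rho,x+\rho)$ of length $p\rho$. We call $F$ *porous at $x$* if there is $p\in(0,1)$ such that, for each $\delta>0$, $x\notin D_F(p,\delta,\rho)$ for all small $\rho$. It suffices to test $\rho=2^{-j}$, so these points form a Borel set. Every atom belongs to it. Denote by $F_*$ the restriction of the singular component of $F$ to the complement of this set.

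A set $E$ is *porous* if, for some $p>0$, each interval $(x-\rho,x+\rho)$ with $x\in E$ and $\rho$ small contains an interval of length $p\rho$ disjoint from $E$.

**Thickness.** For a compact set $K$, let $K_{\varepsilon,\rho}$ be the set of $y$ such that every point of $[y-\rho,y+\rho]$ is within $\varepsilon\rho$ of $K$. We call a nonempty compact $K$ *thick* if there is $\eta>0$ with the following property: for every finitely supported probability measure $\kappa$ on $K$ and every $\varepsilon>0$, there is $\rho\in(0,\varepsilon)$ such that

$$\kappa\{x:\operatorname{dist}(x,K_{\varepsilon,\rho})<\varepsilon\}\ge\eta .$$

Thus, at one common scale, $K$ resembles an interval near a fixed proportion of any prescribed points. Porosity and thickness are preserved by bi-Lipschitz changes of variable. Inside $(0,T)$ they may therefore be checked in the variable $\theta$.

**Known results.** We use the following facts.

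**(A)** (Favard, 1937; DeVore and Lorentz, 1993, Chapter 7.) Let $b(\theta)=\sum_{k\ge1}k^{-1}\sin k\theta$, which equals $(\pi-\theta)/2$ on $(0,2\pi)$, and let
$$e_N(\theta)=b(\theta)-\frac{\pi}{2N}\sum_{k=1}^{N-1}\cot\frac{k\pi}{2N}\sin k\theta .$$
Then $\int_{\mathbb T}|e_N|=\pi^2/(2N)$.

**(B)** (Chebyshev–Markov–Stieltjes; Akhiezer, 1965, Section 2.5.) At $x=x(\theta)$,
$$F_\alpha^+(x)-F_\alpha^-(x)\le\ell_N(\theta):=\min\Big\{\int P^2dF:\ \deg P\le\alpha/2,\ P(x)=1\Big\}.$$
If $F$ has at most $\alpha/2$ support points, the left side is zero.

**(C)** (Beurling's gap theorem; Koosis, 1988, Section VII.A.) Let a finite complex measure on $\mathbb R$ vanish on intervals $(a_j,b_j)$, where $0<a_1<b_1<a_2<\cdots$ and $\sum((b_j-a_j)/a_j)^2=\infty$. If its Fourier transform vanishes on an interval, then the measure is zero.

**(D)** (Mattila, 1995, Chapter 2.) For a Radon measure $m$ on $\mathbb R$ and a Borel set $K$, one has $m([x-\rho,x+\rho]\setminus K)=o(m([x-\rho,x+\rho]))$ as $\rho\to0$, for $m$-almost every $x\in K$.

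**(E)** (See Chernozhukov et al., 2009.) Nondecreasing rearrangement does not increase the $L_1$- or $L_\infty$-distance to a nondecreasing function.

## 3. Asymptotic properties of $\hat F_\alpha$

**Theorem 1.** (i) *For every cdf $F$ on $[0,T]$ and every $\alpha\ge1$,*

$$\|\hat F_\alpha-F\|_{L_1}\le\frac{\pi T}{4(\alpha+1)} .\tag{3}$$

(ii) *For every cdf $F$ on $[0,T]$, as $\alpha\to\infty$,*

$$\|\hat F_\alpha-F\|_{L_1}\le\frac{\pi}{2(\alpha+1)}\int\sqrt{x(T-x)}\,dF_*(x)+o\Big(\frac1\alpha\Big).\tag{4}$$

(iii) *If $F$ has a bounded density $f$, then $\|\hat F_\alpha-F\|\le\pi T\|f\|/(8(\alpha+1))$. If $f$ is also locally absolutely continuous on $(0,T)$ and $x(T-x)f'$ is bounded, then*

$$\|\hat F_\alpha-F\|\le\frac{2}{(\alpha+1)^2}\big\{T\|f\|+2\|x(T-x)f'\|\big\},\tag{5}$$

*and the $L_1$-error is at most $T$ times this bound.*

Parts (i) and (iii) depend only on Favard's sum and are classical in nature. The main assertion is (ii).

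In all proofs we take $T=1$, by scaling, and write $w(\theta)=|\sin\theta|/2=\sqrt{x(1-x)}$. The letter $C$ denotes absolute constants. We need three lemmas.

**Lemma 1.** *For $|\theta|\le\pi$ we have $|e_N(\theta)|\le C/(1+N^2\theta^2)$. Moreover, $e_N$ has a periodic primitive $H_N$ with $\int_{\mathbb T}|H_N|\le4\pi/N^2$.*

**Proof of Lemma 1.** Let $q(\xi)=\xi^{-2}\big(1-\frac{\pi\xi}2\cot\frac{\pi\xi}2\big)$ for $|\xi|\le1$ and $q(\xi)=\xi^{-2}$ otherwise. Put $Q(t)=\int q(\xi)e^{i\xi t}d\xi$.

The Taylor coefficients of $q$ at $0$ are nonnegative, so $q$ is increasing and convex on $[0,1]$. Also $q(1)=1$, $q'(1-)=\pi^2/4-2$ and $q'(1+)=-2$. Hence $\int q\le4$ and $q'$ has total variation $\pi^2$. It follows that $|Q(t)|\le\min(4,\pi^2/t^2)$ and $\int|Q|\le8\pi$. By Poisson summation, $e_N$ has the primitive

$$H_N(\theta)=-\frac1{2N^2}\sum_{k\in\mathbb Z}q(k/N)e^{ik\theta}=-\frac1{2N}\sum_{j\in\mathbb Z}Q(N(\theta+2\pi j)).\tag{6}$$

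This proves the second assertion.

The function $\xi\{q(\xi)-(1+\xi^2)^{-1}\}$ is continuous and integrable, with a derivative of bounded variation. The transform of $(1+\xi^2)^{-1}$ is $\pi e^{-|t|}$. Thus $|Q'(t)|\le C/(1+t^2)$ for $t\ne0$, and differentiating (6) gives the first assertion. □

Put $M(\varphi,\rho)=m([\varphi-\rho,\varphi+\rho])$. For $\varphi\in\operatorname{supp}m$, define the blow-up
$$\nu_{N,\varphi}(A)=m(\varphi+A/N)/M(\varphi,1/N).$$
Let $\mathcal N_\Lambda$ be the set of measures $\nu$ on $\mathbb R$ with $\nu([-S,S])\le\Lambda S^2$ for all $S\ge1$. It is compact and metrizable in the vague topology, and integrals of continuous rapidly decreasing functions are continuous on it. Let $\gamma_\nu(S)$ be the length of the longest open $\nu$-null interval in $(-S,S)$.

**Lemma 2.** *Let $N_i\to\infty$, and let $\varphi_i\in\operatorname{supp}m$ stay in a compact subset of $(0,\pi)$. Suppose that $\nu_i=\nu_{N_i,\varphi_i}\in\mathcal N_\Lambda$ converge to $\nu$, and that $\limsup_{S\to\infty}\gamma_\nu(S)/S>0$. Then, for every $B>0$,*

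$$N_i\int_{|\theta-\varphi_i|\le B/N_i}\ell_{N_i}(\theta)\,d\theta=o\big(M(\varphi_i,1/N_i)\big).$$

**Proof of Lemma 2.** We omit the index $i$ from $N$ and $\varphi$. Fix $t\in\mathbb R$ and a Schwartz function $u$ with spectrum in $[-1/4,1/4]$ and $u(t)=1$. Then
$$\tau(\theta)=\sum_ju(N(\theta-\varphi+2\pi j))$$
is a trigonometric polynomial of degree at most $N/4\le\alpha/2$. Hence $\operatorname{Re}\{\tau(\theta)+\tau(-\theta)\}=P(x(\theta))$ with $\deg P\le\alpha/2$. Since $\varphi$ stays away from $0$ and $\pi$, we have $P(x(\varphi+t/N))\to1$. Since $m$ is even, $\int P^2dF\le4\int_{\mathbb T}|\tau|^2dm$.

For $|\theta-\varphi|\le\pi$, the number $y=N(\theta-\varphi+2\pi j)$ satisfies $|j|\le|y|/N$. The Cauchy–Schwarz inequality with weights $1+j^2$ therefore gives, for large $i$,

$$\frac{\ell_N(\varphi+t/N)}{M(\varphi,1/N)}\le C\int\Big(1+\frac{y^2}{N^2}\Big)|u(y)|^2d\nu_i(y)\longrightarrow C\int|u|^2d\nu .\tag{7}$$

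Fix a Schwartz function $v$ with spectrum in $[-1/8,1/8]$ and $v(0)=1$. For $u=v(\cdot-t)$ the preceding estimates are uniform in $|t|\le B$, so the left side of (7) is uniformly bounded there. By dominated convergence, it suffices to show that $\int|u|^2d\nu$ can be made arbitrarily small when $\nu(\{t\})=0$.

For some $p>0$ and arbitrarily large $S$, there is a $\nu$-null interval of length $pS$ in $(-S,S)$. It contains an interval of length $pS/4$ inside $\{pS/4\le|y|\le S\}$. We can select infinitely many of these smaller intervals that are disjoint, avoid $t$, and lie on one side of the origin. After a reflection if necessary, the finite measure $\zeta=|v(\cdot-t)|^2\nu+\delta_t$ therefore has gaps as in (C).

If $h\in L_2(\zeta)$ is orthogonal to $e^{i\xi y}$ for all $|\xi|\le1/8$, then (C) applied to $h\zeta$ gives $h=0$. So there are finite linear combinations $s_n$ of these exponentials with $s_n\to1_{\{t\}}$ in $L_2(\zeta)$. The functions $u_n=s_n\,v(\cdot-t)/s_n(t)$ may be used in (7), and $\int|u_n|^2d\nu\to0$. □

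For a measure $\sigma\le m$ on $(0,\pi)$, define
$$X_N(\sigma)=N\int_{\mathbb T}\min\{|e_N|*\sigma,\ \ell_N\}\,d\theta .$$

**Lemma 3.** *If $X_N(\sigma)\not\to0$, then there is $\eta>0$ such that for every $p\in(0,1)$ there is $\delta>0$ with*
$$\limsup_{\rho\to0}\sigma(D_m(p,\delta,\rho))\ge\eta .$$

**Proof of Lemma 3.** For $B>2$ and $\varepsilon>0$, let $\mathcal G_N$ be the set of $\varphi\in\mathbb T$ such that
$$N\int_{|\theta-\varphi|\le2B/N}\ell_N\,d\theta\le\varepsilon M(\varphi,1/N).$$
Let $Y$ be the open $B/N$-neighbourhood of $\mathcal G_N$, and take a maximal $B/N$-separated subset of $\mathcal G_N$. The arcs of radius $2B/N$ about its points cover $Y$, while those of radius $1/N$ are disjoint. Hence $N\int_Y\ell_N\le\varepsilon$. Integrating $|e_N|*\sigma$ over the complement of $Y$, and using (A) and Lemma 1, we get

$$X_N(\sigma)\le\varepsilon+\frac CB+\frac{\pi^2}2\,\sigma(\mathcal G_N^c).$$

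We can thus fix $B$, $\varepsilon$ and $\eta>0$ so that $\sigma(\mathcal G_N^c)\ge4\eta$ along a subsequence.

Next we control the growth of the blow-ups. If $J$ is an interval of length $\rho$, then $M(\varphi,\rho)\ge m(J)$ on $J$, so $\int_Jdm(\varphi)/M(\varphi,\rho)\le1$. By Fubini's theorem and periodicity, for integers $R\ge1$,

$$\int_{\mathbb T}\frac{M(\varphi,R\rho)}{M(\varphi,\rho)}\,dm(\varphi)=\int_{\mathbb T}dm(\psi)\int_{|\varphi-\psi|\le R\rho}\frac{dm(\varphi)}{M(\varphi,\rho)}\le2R .$$

If $\nu_{N,\varphi}\notin\mathcal N_\Lambda$, then $M(\varphi,2^j/N)>\Lambda4^{j-1}M(\varphi,1/N)$ for some $j\ge1$. By Markov's inequality, such $\varphi$ have $m$-measure at most $8/\Lambda$.

Choose $\Lambda=8/\eta$ and a compact $\Theta\subset(0,\pi)\cap\operatorname{supp}m$ with $\sigma(\Theta^c)\le\eta$. The sets
$$A_N=\{\varphi\in\Theta\setminus\mathcal G_N:\ \nu_{N,\varphi}\in\mathcal N_\Lambda\}$$
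satisfy $\sigma(A_N)\ge2\eta$. Let $\mathcal Q_N$ be the image of $\sigma|_{A_N}$ under $\varphi\mapsto\nu_{N,\varphi}$. Along a further subsequence, $\mathcal Q_N$ converges weakly to a measure $\mathcal Q$ on $\mathcal N_\Lambda$ of mass at least $2\eta$. Each $\nu\in\operatorname{supp}\mathcal Q$ is a limit of blow-ups at points of $A_N$. These points lie outside $\mathcal G_N$, so Lemma 2 forces $\gamma_\nu(S)=o(S)$.

Given $p$, choose $S\ge1$ with $\mathcal Q\{\gamma_\nu(S)<pS\}>\eta$. Let $a(\nu)$ be the minimum of $\nu(I)$ over open intervals $I\subset(-S,S)$ of length $pS$. Since $\nu(I)$ is jointly lower semicontinuous in $\nu$ and $I$, the minimum is attained and $a$ is lower semicontinuous. Also $a(\nu)>0$ when $\gamma_\nu(S)<pS$.

Hence, for some $\delta'>0$, the open set $\{a>\delta'\}$ has $\mathcal Q$-measure greater than $\eta$. The same then holds for $\mathcal Q_N$, for all large $N$ in the subsequence. The corresponding points $\varphi$ belong to $D_m(p,\delta'/(\Lambda S^2),S/N)$. □

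**Proof of Theorem 1.** For $\theta\in(0,\pi)$ and $\varphi\in[0,\pi]\setminus\{\theta\}$,
$$\pi1_{\{\varphi<\theta\}}=\theta+b(\theta-\varphi)+b(\theta+\varphi).$$
Integration gives $(F-U_\alpha)(x(\theta))=\frac2\pi(e_N*m)(\theta)$ for almost every $\theta\in(0,\pi)$. Since $F_\alpha^-\le F\le F_\alpha^+$, (B) implies

$$|V_\alpha-F|(x(\theta))\le\min\Big\{\frac2\pi|e_N*m|(\theta),\ \ell_N(\theta)\Big\}.\tag{8}$$

The right side is even in $\theta$, and $dx=w\,d\theta$. By (E),

$$\|\hat F_\alpha-F\|_{L_1}\le\frac12\int_{\mathbb T}\min\Big\{\frac2\pi|e_N*m|,\ \ell_N\Big\}w\,d\theta .\tag{9}$$

Part (i) follows from (9), (A) and $w\le1/2$.

To prove (ii), consider any decomposition $m=g\,d\theta+m_0+\sigma+\check\sigma$ into nonnegative measures, where $\sigma$ lives on $(0,\pi)$ and $\check\sigma$ is its reflection. For smooth periodic $g_0$, (A) and Lemma 1 give

$$N\int|e_N*g|\le\frac{\pi^2}2\int|g-g_0|+\frac{4\pi}N\int|g_0'| .$$

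So the left side tends to zero. The kernel $N|e_N|$ has mass $\pi^2/2$ and concentrates at the origin, so $N\int(|e_N|*m_0)\,w\to\frac{\pi^2}2\int w\,dm_0$. Since $y\mapsto\min(y,\ell_N)$ is subadditive, (9) yields

$$N\|\hat F_\alpha-F\|_{L_1}\le\frac\pi2\int w\,dm_0+X_N(\sigma)+o(1).\tag{10}$$

Now let $g\,d\theta$ be the absolutely continuous part of $m$. Let $\sigma$ be the singular part, restricted to those $\varphi\in(0,\pi)$ for which $F$ is porous at $x(\varphi)$. Then $\int w\,dm_0=\int\sqrt{x(1-x)}\,dF_*$.

Suppose $X_N(\sigma)\not\to0$. By Lemma 3 and Fatou's lemma, for each $k\ge2$ there are $\delta_k>0$ and $\rho_{k,i}\to0$ such that the set $Z_k=\limsup_iD_m(1/k,\delta_k,\rho_{k,i})$ has $\sigma(Z_k)\ge\eta$. Thus $\sigma(\limsup_kZ_k)\ge\eta$. But $m$ is not porous at any point of $\limsup_kZ_k$, which contradicts the choice of $\sigma$. Hence (10) gives (4).

In (iii), $m$ has the density $g=f(x(\theta))w(\theta)/2$, with values in $[0,\|f\|/4]$. As $e_N$ has mean zero, $e_N*g=e_N*(g-\|f\|/8)$. Now (8), (A) and (E) give the first bound.

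Under the additional assumption, $g$ is Lipschitz on $\mathbb T$ with $|g'|\le\frac12\|x(1-x)f'\|+\frac14\|f\|$. Then $e_N*g=H_N*g'$, and Lemma 1 gives (5). □

**Corollary 1.** *If the singular continuous component of $F$ is zero, or is carried by countably many porous Borel sets, then $\|\hat F_\alpha-F\|_{L_1}=o(1/\alpha)$.*

**Proof of Corollary 1.** By (D), $F$ is porous at $F$-almost every point of a porous Borel set. It is also porous at its atoms. Hence $F_*=0$. □

**Remark 1.** The remainder in (4) depends on $F$ and is not uniform. The moments are assumed exact, and stability under errors in the moments is not studied here.

**Theorem 2.** (i) *For every method $\Phi_\alpha$ and every $\varepsilon>0$, there is a cdf $F$ on $[0,T]$ such that*

$$\limsup_{\alpha\to\infty}\alpha\|\Phi_\alpha F-F\|_{L_1}\ge\frac\pi2\int\sqrt{x(T-x)}\,dF>\frac{\pi T}4-\varepsilon .$$

*Consequently, no method satisfies* (4) *for all $F$ with a constant smaller than $\pi/2$.*

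(ii) *No method that is linear in the moments has $L_1$-error $o(1/\alpha)$ for every discrete $F$.*

**Proof of Theorem 2.** (i) We construct probability densities $g_k$ on $\mathbb T$ that are even, strictly positive trigonometric polynomials. Let $F_k$ be their images under $x(\cdot)$. Take $g_1$ concentrated near $\pm\pi/2$, so that $\pi\int x(1-x)\,dF_1>\pi/4-\varepsilon$.

Let $g_k$ have degree $d$, and put $L=\alpha+1+d$. Let $m^+$ and $m^-$ assign mass $2\pi g_k(\theta)/L$ to the even and to the odd multiples $\theta$ of $\pi/L$, respectively. Both rectangle rules are exact for degrees below $L$. Therefore the images $G^\pm$ of $m^\pm$ share their first $\alpha$ moments with $F_k$.

The 1-Lipschitz function $\operatorname{dist}(\cdot,\operatorname{supp}G^+)$ equals $\pi w(\theta)/L+O(L^{-2})$ at the atoms $x(\theta)$ of $G^-$. Hence
$$\alpha\|G^+-G^-\|_{L_1}\ge\pi\int wg_k-o(1).$$
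So we can choose $\alpha=\alpha_k\ge\max(2,k\alpha_{k-1})$, with $\alpha_0=1$, such that one of these two cdfs, say $G$, satisfies

$$\alpha_k\|\Phi_{\alpha_k}F_k-G\|_{L_1}>\frac\pi2\int wg_k-\frac1k .\tag{11}$$

Set $g_{k+1}(\theta)=g_k(\theta)S(L\theta)$ if $G=G^+$, and $g_{k+1}(\theta)=g_k(\theta)S(L\theta-\pi)$ otherwise. Here $S$ is an even, strictly positive trigonometric polynomial with mean one. This does not change the Fourier coefficients of order at most $\alpha_k$. If $S$ is sufficiently concentrated at $0$, then (11) holds with $F_{k+1}$ in place of $G$.

The moments stabilize, so $F_k$ converges weakly to a cdf $F$ that shares its first $\alpha_k$ moments with $F_k$. Applying (3) to both $F$ and $F_{k+1}$ gives $\|F-F_{k+1}\|_{L_1}\le\pi/(2\alpha_{k+1})=o(1/\alpha_k)$. With (11), this proves the first inequality. The second follows from $\sqrt{x(1-x)}\ge2x(1-x)$, because $F$ and $F_1$ share two moments. Finally, $F_*\le F$ as measures, which gives the assertion about (4).

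(ii) Suppose such a method exists. Put $r_\alpha(t)=\alpha\|\Phi_\alpha\delta_t-\delta_t\|_{L_1}$, where $\delta_t$ is the cdf of the unit mass at $t$. The Banach–Steinhaus theorem, applied on the space of discrete signed measures, gives $\sup_{\alpha,t}r_\alpha(t)<\infty$. By linearity and dominated convergence, for every $F$,
$$\alpha\|\Phi_\alpha F-F\|_{L_1}\le\int r_\alpha\,dF\to0 .$$
This contradicts (i). □

The next result shows that knowing a set which carries the singular component never helps to reach the rate $o(1/\alpha)$ throughout the corresponding class.

**Theorem 3.** *Let $E\subset[0,T]$ be a Borel set, and let $\mathcal F_E$ be the class of cdfs whose singular component is carried by $E$. The following statements are equivalent.*

(i) *Some method has $L_1$-error $o(1/\alpha)$ for every $F\in\mathcal F_E$.*

(ii) *$\|\hat F_\alpha-F\|_{L_1}=o(1/\alpha)$ for every $F\in\mathcal F_E$.*

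(iii) *$E\cap(0,T)$ contains no thick compact set.*

**Proof of Theorem 3.** Clearly (ii) implies (i). Let $E'=\{\theta\in(0,\pi):x(\theta)\in E\}$.

*(iii) implies (ii).* Suppose (ii) fails for some $F\in\mathcal F_E$. Apply (10) with $\sigma$ equal to the whole singular part of $m$ on $(0,\pi)$. Then $m_0$ lives on $\{0,\pi\}$, where $w=0$, so $X_N(\sigma)\not\to0$.

By Lemma 3, for each $k\ge2$ there are $\delta_k>0$ and $\rho_{k,i}\to0$ such that the sets $D_{k,i}=D_m(1/k,\delta_k,\rho_{k,i})$ have $\sigma(D_{k,i})\ge\eta/2$. Passing to subsequences, we may assume that $1_{D_{k,i}}\to u_k$ as $i\to\infty$ and $u_k\to u$ as $k\to\infty$, both weakly in $L_2(\sigma)$. Then $\int u\,d\sigma\ge\eta/2$, so $\sigma\{u\ge\eta/4\}>0$.

Choose a compact $K\subset E'\cap\{u\ge\eta/4\}$ with $\sigma(K)>0$, and replace $K$ by the support of $\sigma|_K$. We show that $K$ is thick.

Let $\kappa=\sum\beta_j\delta_{\varphi_j}$ be a finitely supported probability measure on $K$, and let $\varepsilon>0$. Put $I_j=(\varphi_j-\varepsilon,\varphi_j+\varepsilon)$ and
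$$\kappa'=\sum_j\beta_j\,\frac{\sigma|_{K\cap I_j}}{\sigma(K\cap I_j)} .$$
This measure has a bounded density with respect to $\sigma$, and $\int u\,d\kappa'\ge\eta/4$. Hence $\lim_i\kappa'(D_{k,i})>\eta/8$ for some $k>1/\varepsilon$.

By (D), we can take $\rho=\rho_{k,i}<\varepsilon$ so that the points $\varphi\in D_{k,i}$ with
$$m([\varphi-\rho,\varphi+\rho]\setminus K)<\delta_kM(\varphi,\rho)$$
have $\kappa'$-measure greater than $\eta/8$. For such $\varphi$, every open subinterval of $(\varphi-\rho,\varphi+\rho)$ of length $\rho/k$ meets $K$, so $\varphi\in K_{\varepsilon,\rho}$. The intervals $I_j$ that meet $K_{\varepsilon,\rho}$ thus have total weight greater than $\eta/8$. Hence $K$ is thick, and (iii) fails.

*(i) implies (iii).* Let $K\subset E'$ be thick with constant $\eta$. Call a probability measure on $\mathbb T$, not necessarily even, *admissible* if it has the form $g\,d\theta+\kappa$, where $\operatorname{ess\,inf}g>0$ and $\kappa$ is a finitely supported measure on $K$ of mass greater than $1/4$. We first prove the following claim.

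*Claim.* There is $c=c(K,\eta)>0$ with this property. Given an admissible $m=g\,d\theta+\kappa$ with image $G$, an integer $n$ and $\tau>0$, there are $\alpha>n$ and admissible $m^\pm=g^\pm d\theta+\kappa^\pm$, with images $G^\pm$, such that:

1. $G^+$ and $G^-$ share $\alpha$ moments, and both share $n$ moments with $G$;
2. $\int|g^\pm-g|<\tau$ and $\|G^\pm-G\|_{L_1}<\tau$;
3. $\|G^+-G^-\|_{L_1}\ge c/\alpha$.

Below, $o(1)$ refers to $\varepsilon\to0$. Thickness provides $\rho<\varepsilon$ and a part $\kappa_0$ of $\kappa$, of mass at least $\eta/4$, whose atoms can be moved by less than $\varepsilon$ into $K_{\varepsilon,\rho}$. Call the moved measure $\kappa_1$, and let $W$ be the closed $\rho$-neighbourhood of its support. Take $\alpha=\lceil1/(\rho\sqrt\varepsilon)\rceil$, so that $\alpha\rho\to\infty$ and $\alpha\varepsilon\rho\to0$.

Let $J_\alpha$ be the Fejér kernel of degree $\alpha$ and integral one, and put
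$$\lambda^\pm=(1\pm\cos3\alpha\theta)\,(J_\alpha*\kappa_1)\,d\theta .$$
These two measures have the same Fourier coefficients up to order $\alpha$. Their mass outside $W$ is $O(1/(\alpha\rho))=o(1)$.

Move the mass of $\lambda^\pm|_W$ by at most $2\varepsilon\rho$ onto a finite subset of $K$, and call the result $\kappa_1^\pm$. Set
$$\omega=(\kappa_1^+-\lambda^+|_W)-(\kappa_1^--\lambda^-|_W).$$
Let $v$ be the convolution of $\omega$ with the de la Vallée Poussin kernel that reproduces frequencies up to $\alpha$. The derivative of this kernel has $L_1$-norm at most $C\alpha$, so $\int|v|\le C\alpha\varepsilon\rho=o(1)$. Write $v=v_+-v_-$ for its positive and negative parts, and define

$$\tilde m^\pm=(g+v_\mp)\,d\theta+\lambda^\pm|_{W^c}+(\kappa-\kappa_0)+\kappa_1^\pm .$$

The difference $\tilde m^+-\tilde m^-=\lambda^+-\lambda^-+\omega-v\,d\theta$ has vanishing Fourier coefficients up to order $\alpha$. Both measures tend weakly to $m$.

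Let $h$ be the trigonometric polynomial of degree $n$ whose coefficients are those of $m-\tilde m^\pm$. It is the same for both signs and tends to zero uniformly. For small $\varepsilon$, the measures $m^\pm=\tilde m^\pm+h\,d\theta$ are therefore admissible and have properties 1 and 2.

Fix a smooth even function $\chi$ on $\mathbb T$ that equals $1$ near $K$ and vanishes near $0$ and $\pi$. As a function of $x$, $\chi(\theta)\cos3\alpha\theta$ has Lipschitz constant at most $C_K\alpha$, with $C_K$ depending only on $K$. Its integrals against $\omega$, $v\,d\theta$ and $\lambda^\pm|_{W^c}$ are $o(1)$. Thus

$$\int\chi\cos3\alpha\theta\,d(m^+-m^-)=2\int\cos^2(3\alpha\theta)\,(J_\alpha*\kappa_1)\,d\theta+o(1)\ge\frac\eta4+o(1).$$

This gives property 3 and proves the claim.

Now let $\Phi_\alpha$ be any method. Start from any admissible $m_1$ and $\alpha_1=1$. Given $m_k$, with image $F_k$, apply the claim with $n=\alpha_k$ and $\tau=2^{-k}/\alpha_k$, and let $\alpha_{k+1}$ be the resulting order. The map $\Phi_{\alpha_{k+1}}$ takes the same value at $G^+$ and $G^-$. We can therefore choose $m_{k+1}\in\{m^+,m^-\}$ so that
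$$\|\Phi_{\alpha_{k+1}}F_{k+1}-F_{k+1}\|_{L_1}\ge\frac{c}{2\alpha_{k+1}} .$$

The cdfs $F_k$ converge to a cdf $F$ that shares $\alpha_k$ moments with $F_k$ and satisfies $\|F-F_k\|_{L_1}\le2^{1-k}/\alpha_k$. Hence $\limsup_\alpha\alpha\|\Phi_\alpha F-F\|_{L_1}\ge c/2$.

The densities of the $m_k$ converge in $L_1(\mathbb T)$, and every weak limit point of their atomic parts lives on $K$. So the singular component of $F$ is carried by $x(K)\subset E$. Thus $F\in\mathcal F_E$, and (i) fails. □

## 4. Examples

In both examples $T=1$.

**Example 1.** Let $F$ be a mixture of an arbitrary absolutely continuous distribution, a discrete distribution charging every rational point of $[0,1]$, and the Cantor distribution. The Cantor set is porous, so Corollary 1 gives $\|\hat F_\alpha-F\|_{L_1}=o(1/\alpha)$. The bound (2) does not apply to this $F$. By the lower bound of Mijoule et al. (2016), the error of $F_\alpha$ is not $o(1/\alpha)$.

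**Example 2.** For an infinite set $A\subset\{2,3,\dots\}$, let
$$E_A=\Big\{\frac14+\sum_{j\in A}d_j2^{-j}:\ d_j\in\{0,1\}\Big\}.$$

Suppose that every block of $L$ consecutive integers contains one outside $A$. Then every dyadic interval of length $2^{-n}$, $n\ge2$, contains an open interval of length $2^{-n-L}$ disjoint from $E_A$. So $E_A$ is porous.

Suppose instead that $A$ contains arbitrarily long blocks $\{n+1,\dots,n+L\}$, where $n$ can then also be taken arbitrarily large. Every point of $E_A$ lies in an interval of length $2^{-n}$, all of whose points are within $2^{-n-L}$ of $E_A$. So $E_A$ is thick, with $\eta=1$.

By Corollary 1 and Theorem 3, the rate $o(1/\alpha)$ is attainable throughout $\mathcal F_{E_A}$ exactly when the blocks of consecutive integers in $A$ have bounded length.

**Remark 2.** The Hausdorff dimension of $E_A$ is the lower density of $A$. The rate $o(1/\alpha)$ is therefore attainable for some sets of dimension arbitrarily close to one, and unattainable for some sets of dimension zero.
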